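\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hx}{\hat x}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sgn}{\operatorname{sign}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Basis Pursuit Certifies Its Own Recovery\\ from Bernoulli Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequential compressed sensing the decoder has to recognize the moment at which its reconstruction becomes exact, without knowing the sparsity of the signal. For Gaussian measurements there is a test that costs nothing: after $M$ measurements, a feasible solution with fewer than $M$ non-zero entries is correct with probability one. Malioutov, Sanghavi and Willsky conjectured that this test also works, with high probability, for $\pm1$ measurements.

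We prove that the test works for basis pursuit. For every signal in $\R^N$ and every $M\le N/2$, the probability that basis pursuit has an incorrect solution with fewer than $M$ non-zero entries is at most $2e^{-M/L}$, where $L=\exp(C(\log\log(eN/M))^2)$. This is exponentially small when $N=O(M)$, and it tends to zero once $M$ exceeds $(\log N)^{C'\log\log N}$. Thus a linear program with random $\pm1$ constraints has, with high probability, no degenerate optimum other than the planted one.

We also show that the conjecture needs two corrections. It fails for arbitrary decoders, including the brute-force decoder, already when $N=4M$. For $N\le M^{1.01}$ we find the margin that such decoders require. It also fails for basis pursuit when $M$ is below $c\log N\log\log N$.
\end{abstract}

\section{Introduction}

Compressed sensing \cite{CRT,Donoho} recovers a sparse signal $x^*\in\R^N$ from a few random measurements $y_i=a_i\cdot x^*$. The number of measurements that are needed depends on the sparsity, which is usually unknown. Malioutov, Sanghavi and Willsky \cite{MSW} therefore proposed to take measurements one at a time, to reconstruct after each of them, and to decide from the data when to stop. Their main example of a decoder is basis pursuit \cite{CDS}, which after $M$ measurements solves
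\begin{equation}\label{eq:bp}
\min\|x\|_1\quad\text{subject to}\quad a_i\cdot x=y_i,\quad i=1,\dots,M.
\end{equation}

The most economical stopping rule in \cite{MSW} accepts the current solution as soon as it has fewer than $M$ non-zero entries. We call this the \emph{cardinality rule}. It uses no validation samples, and for continuous ensembles it errs with probability zero. For the Bernoulli ensemble, in which the entries of the $a_i$ are independent equiprobable signs, the guarantee proved in \cite{MSW} is different: $T$ additional measurements bring the error probability down to $2^{-T}$. In \cite[Sec.~IV]{MSW} it is conjectured that the cardinality rule is also reliable for Bernoulli measurements, provided that $N^22^{1-M}\ll1$.

The proof for continuous ensembles rests on general position, and a Bernoulli matrix is not in general position. If $N\ge2M-1$, any two rows are equal or opposite on some $M$ columns, so there is always a singular $M\times M$ submatrix. We will see that incorrect feasible solutions with fewer than $M$ non-zero entries can be present with probability close to one. The question is whether the optimization picks one of them. A vertex solution of (\ref{eq:bp}) has at most $M$ non-zero entries, and it is called degenerate if it has fewer. So we are asking for a counterpart, for linear programs, of Koml\'os' theorem \cite{Komlos} that a random sign matrix is non-singular.

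In Section~\ref{S:rule} we state our main result, Proposition~\ref{prop:main}. It shows that the cardinality rule is reliable for basis pursuit, with no assumption on the sparsity or the values of the signal. In particular it covers integer signals, for which exact coincidences among the measurements are common. It also covers the values of $M$ next to the recovery threshold, through which every sequential run must pass.

The proof has three parts. In Section~\ref{S:faces} we show that a union bound over the supports that basis pursuit can select costs only $(\log(eN/M))^{O(M)}$, although there are about $\binom NM$ supports in all. In Section~\ref{S:arith} we show that the error vector has no arithmetic structure, so that an independent measurement is orthogonal to it with exponentially small probability. In Section~\ref{S:one} we show that one measurement has little influence on the optimal support, and we combine the three facts.

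In Section~\ref{S:limits} we describe the limits of the rule. Proposition~\ref{prop:lower} shows that our error exponent can be improved at most by replacing $L$ with a multiple of $\log(N/M)$, and that the condition $N^22^{1-M}\ll1$ is not quite enough. Proposition~\ref{prop:any} treats arbitrary decoders.

\section{Brief overview of related results}
\label{S:overview}

Much is known about \emph{when} basis pursuit succeeds. The location of its phase transition is the same for many ensembles, as observed in \cite{DT} and proved in, for example, \cite{OT,Chen}. These results are stated in terms of the sparsity, and they do not say whether a given output is correct. Cross-validation \cite{Ward} does answer that question, at the price of withheld samples. Algorithms that update the solution as measurements arrive are given in \cite{AR,Lorenz}.

The probability that a square sign matrix is singular was shown to be exponentially small in \cite{KKS}, and to equal $(1/2+o(1))^M$ in \cite{Tik}. It is at least $2^{-M}$, so no such estimate can survive a union bound over all supports when $N\ge2M$. The work closest to ours is that of Ferber, Sah, Sawhney and Zhu \cite{FSSZ}. For fixed $\delta>0$ they find the largest $N$, namely $M^{1+1/(2-2\delta)+o(1)}$, for which every $(1-\delta)M$ columns are independent with high probability. We are not aware of an earlier proof of the cardinality rule for a discrete ensemble, even for $N=4M$ with error probability $o(1)$.

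We borrow several ideas. Exponential tilting is the standard tool for locating the boundary of a random sign polytope \cite{DFM,BP}. The separation of vectors into nearly sparse and spread ones, and the use of nets indexed by arithmetic structure, are from \cite{LPRT,RV,Tik}. Taking sums and differences within level sets of a characteristic function goes back to Hal\'asz \cite{Halasz}. Leave-one-out comparisons are common in high-dimensional regression \cite{EK}.

Two inequalities will be used repeatedly. Here and below $c,C$ are positive absolute constants that may change from line to line. Esseen's inequality \cite{Esseen} states that for any real random variable $X$ and any $D>0$,
\begin{equation}\label{eq:esseen}
\sup_zP(|X-z|\le1/D)\le\frac CD\int_{-D}^D|E e^{i\pi tX}|\,dt.
\end{equation}
The tensorization lemma \cite[Lemma 2.2]{RV} states that if $X_1,\dots,X_n$ are independent and $P(|X_j|\le r)\le Kr$ for all $r\ge r_0$, then
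\begin{equation}\label{eq:tensor}
P\Big(\sum_jX_j^2\le r^2n\Big)\le(CKr)^n\qquad\text{for all }r\ge r_0.
\end{equation}

\section{Stopping rule in the Bernoulli case}
\label{S:rule}

Let $A$ be the $M\times N$ Bernoulli matrix with rows $a_i$ and columns $c_j$, and let $y=Ax^*$ for a fixed $x^*$. A \emph{solution} is any minimizer of (\ref{eq:bp}). We do not assume that it is unique.

\begin{proposition}\label{prop:main}
There is an absolute constant $C$ such that for all $1\le M\le N/2$ and all $x^*\in\R^N$,
\begin{equation}\label{eq:main}
P\big(\text{some solution $\hx$ has }\|\hx\|_0<M\text{ and }\hx\ne x^*\big)\le2e^{-M/L},
\qquad L=\exp\Big(C\big(\log\log\tfrac{eN}M\big)^2\Big).
\end{equation}
\end{proposition}

The bound can be summed over a sequential run. Let $L_N=\exp(C(\log\log eN)^2)$, fix $\alpha\in(0,1)$, and apply the cardinality rule at every step with $L_N\log(4L_N/\alpha)\le M\le N/2$. The probability that it ever accepts a wrong solution is at most $\alpha$. It accepts at the first of these steps at which the decoder returns $x^*$ and $M>\|x^*\|_0$, so no measurement is spent on confirmation.

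Here is the plan of the proof. Suppose that a wrong vertex solution has support $J$ with $|J|<M$. Then some row is redundant: the error $v=\hx-x^*$ is determined by $J$ and the other rows, and this row happens to be orthogonal to $v$. We show that the coincidence has probability at most $e^{-c_1M}$ for each relevant $J$, and that once the other rows are fixed only $e^{c_1M/2}$ supports are possible.

We write $\|\cdot\|$ for the Euclidean norm, $A_T$ for the columns of $A$ in $T$, and $x_T$ for $x$ with the entries outside $T$ set to zero. Let $\R^T$ be the space of vectors supported on $T$, and put
\[
E_T=\R^T+\R x^*.
\]
The error of any vector supported on $T$ lies in $E_T$. A vector $u$ is \emph{dual feasible} if $\|A^\top u\|_\infty\le1$, and \emph{dual optimal} if in addition $u\cdot y$ equals the value of (\ref{eq:bp}). Dual optimal vectors exist, and each of them satisfies $c_j\cdot u=\sgn\hx_j$ on the support of each solution $\hx$.

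Our parameters are
\begin{equation}\label{eq:param}
\ell=\max\{\log(N/M),\ell_0\},\qquad 0<\delta\le\tfrac12,\qquad\eps=\ell^{-1000/\delta},
\qquad\text{and we assume}\quad M\ge\eps^{-100}.
\end{equation}
The value of $\delta$ is fixed in Section~\ref{S:one}. The absolute constant $\ell_0$ is chosen last, large compared with all other constants in the proof, and we use this freely to absorb constants into powers of $\ell$.

\section{Approximate general position}
\label{S:faces}

We will need the results of this section after a few rows have been deleted. So in this section $A$ has $m$ rows, where $M-\eps^{-3}\le m\le M$.

Let $k=\lfloor M/\ell^2\rfloor$, and let $S$ index $k$ entries of $x^*$ of largest magnitude. Put $w_0=x^*_{S^c}/\|x^*_{S^c}\|$, with $w_0=0$ if $x^*_{S^c}=0$, and $w_1=\sgn(x^*_S)/\sqrt k$. For a halfspace $\cH\subset\R^m$, let $n(\cH)$ be the number of columns in $\cH$, and let $\mu(\cH)$ be the fraction of $\{\pm1\}^m$ in $\cH$. We call $A$ \emph{regular} if the following hold, where $C_0\ge1$ is an absolute constant.
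\begin{itemize}
\item[(R1)] $\|Aq\|\le\ell\sqrt M\|q\|$ whenever $q\in E_T$ and $|T|\le3M$.
\item[(R2)] $\|Aq\|\ge\sqrt M/2$ for every unit vector $q=p+\beta w_0$ with $\|p\|_1\le3\sqrt k$ and $|\beta|\le7$. This includes all $k$-sparse unit vectors.
\item[(R3)] Every dual feasible $u$ has $\|u\|\le C_0$.
\item[(R4)] Every halfspace has $n(\cH)\le2N\mu(\cH)+M\ell^2$ and $N\mu(\cH)\le2n(\cH)+M\ell^2$.
\item[(R5)] For $w\in\{w_0,w_1\}$ we have $\|Aw\|\le2\sqrt M$, and any set of at most $M/\ell^4$ entries of $Aw$ has norm at most $\sqrt M\ell^{-3/2}$.
\end{itemize}

\begin{lemma}\label{lem:regular}
$A$ is regular with probability at least $1-e^{-M/\ell^4}$. Properties (R1) and (R2) hold with probability at least $1-e^{-cM}$.
\end{lemma}

This follows from standard estimates, which are collected in the Appendix.

Call a vector \emph{spread} if its norm is at most $C_0$ and its entries of magnitude at most $\ell^3/\sqrt M$ together have norm at least $\ell^{-2}$. Call a random sign \emph{moderate} if it takes each value with probability at least $1/10$. Suppose that $q$ is spread, and that $b$ consists of independent signs, all but at most $\ell^{11}$ of them moderate. Then
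\begin{equation}\label{eq:sb}
\sup_zP(|b\cdot q-z|\le r)\le\ell^6r\qquad\text{for }r\ge M^{-1/2}.
\end{equation}
Indeed, the terms with $b_j$ moderate and $|q_j|\le\ell^3/\sqrt M$ have total variance at least $c\ell^{-4}$. After conditioning on the other terms, the Berry--Esseen theorem gives the bound $C\ell^2(r+\ell^3/\sqrt M)$.

\subsection{The Dual Solution}

\begin{lemma}\label{lem:dual}
If $A$ is regular and there is a solution $\hx\ne x^*$, then every dual optimal $u$ is spread.
\end{lemma}

{\em Proof.} Put $v=\hx-x^*$ and $z=A^\top u$, and rescale the signal so that $\|v\|=1$. We first show that $z\cdot w\ge\sqrt k/7$ for $w=w_0$ or $w=w_1$. Let $b=\min_{j\in S}|x^*_j|$.

Suppose that $b\ge10/\sqrt k$. At most $k/100$ indices have $|v_j|\ge b$. For the other $j\in S$ we have $z_j=\sgn\hx_j=\sgn x^*_j$. Hence $z\cdot w_1\ge0.98\sqrt k$.

Suppose that $b<10/\sqrt k$, and let $h=\|\hx_{S^c}\|_1$. For each $j\notin S$, either $|x^*_j|\le2|v_j|$ or $|x^*_j|\le2|\hx_j|$. Therefore
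\[
\|x^*_{S^c}\|^2\le4+2bh\le4+20h/\sqrt k.
\]
If $h<2\sqrt k$, then $v=(v_S+\hx_{S^c})-x^*_{S^c}$ has the form in (R2), which contradicts $Av=0$. So $h\ge2\sqrt k$, and then $\|x^*_{S^c}\|^2\le11h^2/k$. Since $z\cdot v=0$,
\[
z\cdot x^*_{S^c}=h-z\cdot v_{S^c}=h+z\cdot v_S\ge h-\sqrt k\ge h/2.
\]
This gives $z\cdot w_0\ge\sqrt k/7$.

In both cases $u\cdot Aw\ge\sqrt M/(8\ell)$. By (R3), fewer than $M/\ell^4$ entries of $u$ exceed $\ell^3/\sqrt M$ in magnitude. By (R5) they contribute at most $C_0\sqrt M\ell^{-3/2}$ to $u\cdot Aw$. As $\|Aw\|\le2\sqrt M$, the remaining entries have norm at least $1/(18\ell)\ge\ell^{-2}$. $\square$

\subsection{A Union Bound over Faces}

For $\theta\in\R^m$ let $\Lambda(\theta)=\sum_i\log\cosh\theta_i$. Let $P_\theta$ be the law on $\{\pm1\}^m$ with density $e^{\theta\cdot b-\Lambda(\theta)}$ with respect to the uniform law. Under $P_\theta$ the signs $b_i$ are independent with means $\tanh\theta_i$, and $b_i$ is moderate if $|\theta_i|\le1$. Put $\gamma=\ell^{-5}$.

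\begin{lemma}\label{lem:tilt}
Let $A$ be regular, and let $u$ be spread and dual feasible. There is $\lambda\in[0,\ell^5]$ with
\begin{equation}\label{eq:tilt}
e^{\Lambda(\lambda u)-\lambda}\le\ell^{45}M/N.
\end{equation}
Moreover, at most $\ell^{46}M$ columns satisfy $|c_j\cdot u|\ge1-\gamma$.
\end{lemma}

{\em Proof.} Let $\theta=\lambda u$, let $b\sim P_\theta$, and put $Y=\lambda(u\cdot b-1)$ and $\tau=11\log\ell$. Let $f$ equal $0$ on $(-\infty,\tau]$ and $1$ on $[2\tau,\infty)$, and be linear in between. For $\lambda=0$ we have $Ef(Y)=0$. For $\lambda=\ell^5$, the small entries of $u$ give $E[u\cdot b]=\sum_iu_i\tanh(\lambda u_i)\ge\ell/2$. The variance of $u\cdot b$ is at most $C_0^2$, so $Ef(Y)>1/2$. Choose $\lambda$ in between with $Ef(Y)=1/2$.

Let $p=P(0<Y<3\tau)$, so that $\operatorname{Var}f(Y)\ge(1-p)/4$. If $|\theta_i|\le\tau/2$, resampling $b_i$ changes $f(Y)$ by at most $2|\theta_i|/\tau$, and only when $0<Y<3\tau$. There are at most $4\|\theta\|^2/\tau^2$ other indices, and for each of them resampling changes $b_i$ with probability at most $2e^{-\tau}$. The Efron--Stein inequality gives
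\[
\frac{1-p}4\le\frac{2\|\theta\|^2}{\tau^2}(p+2e^{-\tau})\le\frac{\ell^{10}}{100}(p+2\ell^{-11}).
\]
Hence $p\ge\ell^{-10}$. Undoing the tilt, the halfspace $\cH=\{b:u\cdot b>1\}$ satisfies
\[
\mu(\cH)\ge e^{\Lambda(\theta)-\lambda-3\tau}p\ge\ell^{-43}e^{\Lambda(\theta)-\lambda}.
\]
It contains no column, so $\mu(\cH)\le M\ell^2/N$ by (R4). This proves (\ref{eq:tilt}).

By Markov's inequality and $\lambda\gamma\le1$, each of the halfspaces $\{\pm u\cdot b\ge1-\gamma\}$ has measure at most $e\ell^{45}M/N$. The last claim now follows from (R4). $\square$

Call a set $T$ with signs $s\in\{\pm1\}^T$ \emph{admissible} if $|T|\le2M$ and some spread, dual feasible $u$ has $s_jc_j\cdot u\ge1-\gamma$ for all $j\in T$. Geometrically, these signed columns lie close to one face of the convex hull of all the $\pm c_j$. Subsets of admissible sets are admissible. Let $P_{\theta,T,s}$ be the law of a matrix with independent columns, where $s_jc_j\sim P_\theta$ for $j\in T$ and the other columns are uniform.

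\begin{lemma}\label{lem:union}
Let $\Omega_{T,s}$ be events such that $P_{\theta,T,s}(\Omega_{T,s})\le\eta$ for all $(T,s)$ and all $\|\theta\|\le C_0\ell^5$. Then
\[
P\big(A\text{ is regular and $\Omega_{T,s}$ occurs for some admissible }(T,s)\big)\le\ell^{110M}\eta.
\]
\end{lemma}

{\em Proof.} Fix an $\ell^{-6}$-net of the ball $\|\theta\|\le C_0\ell^5$ with at most $\ell^{12M}$ points. Suppose that $A$ is regular and that $(T,s)$ is admissible through $u$, with $|T|=n$. Take $\lambda$ from Lemma~\ref{lem:tilt}, and let $\theta$ be the net point closest to $\lambda u$.

Since $\|\nabla\Lambda\|\le C_0\ell^5$ on the ball, $|\Lambda(\theta)-\Lambda(\lambda u)|\le1$. By (R1), $|(\theta-\lambda u)\cdot A_Ts|\le M$. Also $\lambda u\cdot A_Ts\ge n(\lambda-1)$. So the likelihood ratio at $A$ satisfies
\[
\frac{dP_{\theta,T,s}}{dP}=e^{\theta\cdot A_Ts-n\Lambda(\theta)}\ge e^{-5M}\Big(\frac N{\ell^{45}M}\Big)^n.
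\]
For fixed $(\theta,T,s)$, the probability that this inequality and $\Omega_{T,s}$ both hold is at most $\eta e^{5M}(\ell^{45}M/N)^n$. There are at most $(2eN/n)^n$ pairs $(T,s)$ of size $n$, so the powers of $N$ cancel. We sum over the net and over $n\le2M$, using $(M/n)^n\le e^M$. $\square$

For the $\theta$ in this lemma, at most $\ell^{11}$ indices have $|\theta_i|>1$.

\subsection{Nearly Tight Columns and Small Entries}

\begin{proposition}\label{prop:approx}
With probability at least $1-2e^{-M/\ell^4}$, the matrix $A$ is regular and has the following properties.
\begin{itemize}
\item[(a)] For every spread, dual feasible $u$, at most $(1+\delta)M$ columns have $|c_j\cdot u|\ge1-\eps$.
\item[(b)] If $T$ is admissible, $U\subset T$ and $|U|\le(1-\delta)M$, then $\|Aq\|\ge\sqrt{\eps M}\,\|q\|$ for all $q\in\R^U+\R x^*_{T^c}$.
\item[(c)] Every solution $\hx\ne x^*$ has admissible support, of size at most $(1+\delta)M$. More than $(1-\delta)M$ of its entries have magnitude at least $\eps\|\hx-x^*\|/\sqrt M$.
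\end{itemize}
\end{proposition}

{\em Proof.} (a) If (a) fails, there is an admissible $(T,s)$ of size $n=\lfloor(1+\delta)M\rfloor+1$ and a spread $u$ with $\|A_T^\top u-s\|_\infty\le\eps$. The spread vectors have an $\eps$-net that consists of at most $(\ell/\eps)^M$ spread vectors. Under (R1), some net point $\bar u$ has $\|A_T^\top\bar u-s\|\le2\ell\eps\sqrt n$. Apply (\ref{eq:sb}) and (\ref{eq:tensor}) to the columns in $T$. Under $P_{\theta,T,s}$, such a net point exists with probability at most
\[
(\ell/\eps)^M(\ell^8\eps)^n\le\ell^{17M}\eps^{\delta M}=\ell^{-983M}.
\]
By Lemma~\ref{lem:union}, a regular $A$ violates (a) with probability at most $\ell^{-M}$.

(b) Fix $U\subset T$ with $|T|\le2M$ and $|U|\le M$, and let $M^{-1/2}\le\rho\le1/8$. We claim that
\begin{equation}\label{eq:lower}
P_{\theta,T,s}\big(\text{(R1), (R2) hold and }\|Aq\|\le\rho\sqrt M\text{ for a unit }q\in\R^U+\R x^*_{T^c}\big)
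\le\ell^{9M}\rho^{\,m-\ell^{11}-|U|-1}.
\end{equation}
If such a $q$ is not spread, it is the sum of a $k$-sparse vector and a vector of norm less than $\ell^{-2}$ to which (R1) applies. Then (R1) and (R2) give $\|Aq\|\ge\sqrt M/4$. So $q$ is spread. The spread unit vectors of this subspace contain a $\rho$-net of size at most $(3/\rho)^{|U|+1}$, and some net point $\bar q$ has $\|A\bar q\|\le2\ell\rho\sqrt M$. Applying (\ref{eq:sb}) and (\ref{eq:tensor}) to the rows with $|\theta_i|\le1$ proves (\ref{eq:lower}).

For $\rho=\sqrt\eps$ and $|U|\le(1-\delta)M$, the right side of (\ref{eq:lower}) is at most $\ell^{9M}\eps^{\delta M/4}=\ell^{-241M}$. We sum over the at most $4^M$ subsets $U$ of $T$ and apply Lemma~\ref{lem:union}. A regular $A$ violates (b) with probability at most $\ell^{-M}$.

(c) The first statement follows from Lemma~\ref{lem:dual} and (a). Let $v=\hx-x^*$ and $T=\{j:|\hx_j|\ge\eps\|v\|/\sqrt M\}$, and suppose that $|T|\le(1-\delta)M$. Then $\|\hx_{T^c}\|\le2\eps\|v\|$. The vector $q=v-\hx_{T^c}$ lies in $\R^T+\R x^*_{T^c}$ and has norm at least $\|v\|/2$. By (R1), $\|Aq\|=\|A\hx_{T^c}\|\le2\eps\ell\sqrt M\|v\|$, which contradicts (b). $\square$

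Part (c) already justifies the cardinality rule with a margin of $\delta M$. The next two sections remove the margin.

\section{Arithmetic structure of the error}
\label{S:arith}

From now on $A$ has $M$ rows. For $v\in\R^N$ let $\varpi(v)=P(b\cdot v=0)$, where $b$ is uniform on $\{\pm1\}^N$. We need $\varpi(v)\le e^{-c_1M}$ with an absolute constant $c_1$. To use Lemma~\ref{lem:union}, we also need the exceptions to have probability $M^{-cM}$.

\begin{lemma}\label{lem:arith}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $0.9M\le|T|<M$, and let $V_T$ be the set of unit vectors $v\in E_T$ with
\begin{equation}\label{eq:mass}
\sum_{j\in T,\ |v_j|\le4/\sqrt M}v_j^2\ge M^{-1/20}.
\end{equation}
Let the entries of $A$ be independent moderate signs. The probability that (R1) holds and some $v\in V_T$ has $Av=0$ and $\varpi(v)>e^{-c_1M}$ is at most $M^{-M/8}$.
\end{lemma}

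{\em Proof.} Let $n=|T|$. For $v\in V_T$, regard $w=v_T$ as a point of the unit ball of $\R^n$, and define
\[
\Delta(t)=\operatorname{dist}(tw,\Z^n),\qquad G(D)=\int_{-D}^De^{-\Delta(t)^2/2}\,dt,\qquad H=M^{1/20},\qquad t_0=\sqrt M/8.
\]
If $b$ consists of independent moderate signs, then $|Ee^{i\pi tb_jw_j}|^2\le1-0.36\sin^2(\pi tw_j)$, and so $|Ee^{i\pi tb\cdot v}|\le e^{-\Delta(t)^2/2}$. By (\ref{eq:esseen}), and by covering a long interval with short ones,
\begin{equation}\label{eq:G}
\sup_zP(|b\cdot v-z|\le r)\le CG(D)\,r\qquad\text{for }r\ge1/D.
\end{equation}
For $|t|\le t_0$, condition (\ref{eq:mass}) gives $\Delta(t)^2\ge t^2M^{-1/20}$, so $G(t_0)\le H/2$. If $G(e^{2c_1M})\le H$, then (\ref{eq:G}) gives $\varpi(v)\le e^{-c_1M}$. Hence every $v$ that we must exclude belongs to one of the sets
\[
V(D)=\{v\in V_T:G(D)\le H<G(2D)\},\qquad D=2^jt_0\le e^{2c_1M},\quad j=0,1,\dots
\]
We will show that $V(D)$ has a small net.

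{\em Step 1: finding frequencies.} Let $v\in V(D)$, and for integers $h\ge1$ let $I_h=\{t\in[t_0,2D]:\Delta(t)^2\le h\}$. Writing $|I_h|$ for Lebesgue measure,
\[
H/4\le\int_{t_0}^{2D}e^{-\Delta(t)^2/2}\,dt\le\sum_{h\ge1}e^{-(h-1)/2}|I_h|.
\]
So $|I_h|\ge e^{h/4}$ for some $h$. Since $|I_h|\le2D$, this $h$ is at most $9c_1M$. Put $\rho=2\sqrt h+1$. Let $p=1$ if $h\le\sqrt M$, and $p=\lceil\log M\rceil$ otherwise. We claim that there are integers $t_1,\dots,t_p\in[t_0,3D]$ with
\begin{equation}\label{eq:freq}
\Delta(t_l)\le\rho\quad(1\le l\le p),\qquad t_{l+1}\ge Mt_l\quad(1\le l<p).
\end{equation}
The function $\Delta$ is even, subadditive and $1$-Lipschitz. For $p=1$ we round up any point of $I_h$.

If $h>\sqrt M$, then $|I_h|\ge e^{\sqrt M/4}$, so $I_h$ contains $2(2M)^p$ points at mutual distances at least $t_0$. Record the diameter of this set, cut its convex hull into $2M$ equal intervals, and keep the points in the most populated interval. Doing this $p$ times produces $p$ differences of points of $I_h$. They are all at least $t_0$, and consecutive ones have ratio at least $2M$. At each of them $\Delta\le2\sqrt h$. Rounding them up gives (\ref{eq:freq}).

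{\em Step 2: covering.} Fix $h$ and $t_1,\dots,t_p$, and put $r_0=1$ and $r_l=\rho/t_l$. In a ball of radius $r_{l-1}$, the points $w$ with $\Delta(t_l)\le\rho$ are covered by balls of radius $r_l$ centered at points of $\Z^n/t_l$. The number of centers needed is at most the number of integer points in a ball of radius $t_lr_{l-1}+\rho$. We have $t_lr_{l-1}\ge\sqrt M/8$, and $\rho\le\sqrt M$ if $c_1$ is small. Comparing volumes, this number is at most
\[
\Big(\frac{Ct_lr_{l-1}}{\sqrt M}\Big)^n=\Big(\frac{C\rho}{\sqrt M}\Big)^n\Big(\frac{r_{l-1}}{r_l}\Big)^n.
\]
We apply this for $l=1,\dots,p$. Since $r_p\ge1/D$, each final ball is covered by $(3Dr_p)^n$ balls of radius $1/D$. Including the choice of $t_1,\dots,t_p$, the total number of balls for a given $h$ is at most
\[
\Big[3D\big(C\rho/\sqrt M\big)^n\Big]^p(3D)^n.
\]
If $p=1$, this is at most $C^MD^{n+1}M^{-n/4}$. Otherwise $\rho\le7\sqrt{c_1M}$, and we fix $c_1$ so small that the bracket is at most $e^{-M}$. The total is then at most $M^{-M}(3D)^n$.

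A vector in $E_T$ is described by $w$ and at most one more orthogonal coordinate. We discretize that coordinate, sum over $h$, and move the centers into $V(D)$. This yields a $(4/D)$-net inside $V(D)$ with at most $C^MD^{n+2}M^{-n/4}$ points.

{\em Step 3: the union bound.} If (R1) holds and $Av=0$ for some $v\in V(D)$, then a net point $\bar v$ has $\|A\bar v\|\le4\ell\sqrt M/D$. By (\ref{eq:G}) and (\ref{eq:tensor}), this has probability at most $(C\ell H/D)^M$ for each $\bar v$. Since $0.9M\le n\le M-1$ and $\ell\le M^{1/100}$, the total is at most
\[
C^MD\,M^{(-0.225+0.05+0.01)M}\le M^{-M/7}.
\]
There are at most $CM$ values of $D$. $\square$

\section{The effect of one measurement}
\label{S:one}

We now fix
\[
\kappa=c_1/400,\qquad\delta=\kappa/\log\ell.
\]
For a set $R$ of rows, let $A^R$ be $A$ with these rows deleted. If basis pursuit for $A^R$ has a solution different from $x^*$, choose one, $x^R$, by a rule that depends only on $A^R$. Let $J^R$ be its support, $s^R=\sgn x^R$, and $v^R=x^R-x^*$.

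Call $A$ \emph{stable} if for every $R$ with $|R|\le\eps^{-3}$, including $R=\emptyset$, the matrix $A^R$ has the properties in Proposition~\ref{prop:approx}, and the following hold whenever $R\ne\emptyset$ and $x^R$ exists.
\begin{itemize}
\item[(S1)] $|a_i\cdot v^R|\le\eps^5\sqrt M\|v^R\|$ and $|a_i\cdot s^R|\le M/20$ for all $i\in R$.
\item[(S2)] In the submatrix with rows $R$ and columns $J^R$, no proper subspace contains more than three quarters of the columns.
\end{itemize}

The rows in $R$ are independent of $A^R$, and Proposition~\ref{prop:approx}(c) gives $M/2\le|J^R|\le2M$. By Hoeffding's inequality, (S1) fails with probability at most $4|R|e^{-\eps^{10}M/2}$. For (S2) it suffices to consider subspaces spanned by fewer than $|R|$ of the columns. Every other column lies in such a subspace with probability at most $1/2$ \cite{Odlyzko}, so (S2) fails with probability at most $(2M)^{|R|}e^{-cM}$. There are at most $2M^{\eps^{-3}}$ sets $R$, and $M\ge\eps^{-100}$. Hence
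\begin{equation}\label{eq:stable}
P(A\text{ is not stable})\le e^{-\eps^{11}M}.
\end{equation}

\subsection{The Support Changes Little}

\begin{lemma}\label{lem:stab}
Let $A$ be stable, let $\hx\ne x^*$ be a solution with support $J$, and let $u$ be dual optimal. For $1\le|R|\le\eps^{-3}$, the vector $x^R$ exists, and the set $Q=\{j\in J^R:s^R_jc_j\cdot u\ge1-\eps\}$ satisfies
\[
|Q|\ge(1-2\delta)M,\qquad|J^R\setminus Q|\le3\delta M,\qquad|J\setminus Q|\le3\delta M,\qquad|Q\setminus J|\le2\delta M.
\]
Moreover, $|a_i\cdot\sgn\hx|\le|J|/5$ for every row $i$.
\end{lemma}

{\em Proof.} The vector $\hx$ is feasible for $A^R$ and $\|\hx\|_1\le\|x^*\|_1$. So $x^*$ is not the only solution for $A^R$, and $x^R$ exists. Since $\|x^R\|_1\le\|\hx\|_1=u\cdot y$,
\[
\sum_{j\in J^R}|x^R_j|\,(1-s^R_jc_j\cdot u)=\|x^R\|_1-u\cdot y-u\cdot Av^R
\le-\sum_{i\in R}u_i\,(a_i\cdot v^R)\le\eps^3\sqrt M\|v^R\|.
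\]
The last step uses (R3) and (S1). All terms on the left are non-negative. So at most $\eps M\le\delta M$ indices outside $Q$ have $|x^R_j|\ge\eps\|v^R\|/\sqrt M$. Proposition~\ref{prop:approx}(c) for $A^R$ now gives the first two bounds.

By Lemma~\ref{lem:dual} and Proposition~\ref{prop:approx} for $A$, we have $|J\cup Q|\le(1+\delta)M$ and $|J|\ge(1-\delta)M$. This gives the other two.

Finally, take $R=\{i\}$. On $J\cap Q$, both $\sgn\hx_j$ and $s^R_j$ equal the sign of $c_j\cdot u$. So (S1) gives $|a_i\cdot\sgn\hx|\le M/20+8\delta M\le|J|/5$. $\square$

\subsection{Counting the Possible Supports}

Lemma~\ref{lem:stab} leaves $3\delta M$ elements of $J$ undetermined. Choosing them freely among $N$ columns would cost too much when $N/M$ is large. We therefore first locate the dual solution.

\begin{lemma}\label{lem:count}
Fix $i$, and fix all rows except $a_i$. Let $\cJ_i$ consist of the sets $J$ for which some value of $a_i$ has the following effect: $A$ is stable, $J$ is the support of a solution $\hx\ne x^*$, and some dual optimal $u$ has $|u_i|\le\eps$. Then $|\cJ_i|\le e^{c_1M/2}$.
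\end{lemma}

{\em Proof.} Let $R=\{i\}$ and $B=A^R$, so that $B$, $J^R$ and $s^R$ are fixed. We describe each $J\in\cJ_i$ by a sequence of choices. We use the bound $(en/r)^r$ for the number of subsets of size at most $r$ of an $n$-element set, and the inequality $1/\delta\le\ell/10$.

First we choose the set $Q$ of Lemma~\ref{lem:stab}. As $|J^R\setminus Q|\le3\delta M$, there are at most $\ell^{3\delta M}$ possibilities.

Next we approximate $u$. With its $i$th entry removed, it belongs to
\[
\mathcal U_Q=\{w\in\R^{M-1}:\|w\|\le C_0,\ \|B_Q^\top w-s^R_Q\|_\infty\le2\eps\},
\]
which depends only on $B$ and $Q$. Apply Proposition~\ref{prop:approx}(b) to a subset of $Q$ of size $\lceil(1-2\delta)M\rceil$. It shows that $A_Q$ has at least $(1-2\delta)M$ singular values that are at least $\sqrt{\eps M}$. By interlacing, deleting a row loses at most one of them. So there is a subspace $F\subset\R^{M-1}$ of dimension at most $2\delta M$ with
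\[
\|B_Q^\top w\|\ge\sqrt{\eps M}\,\operatorname{dist}(w,F)\qquad\text{for all }w.
\]
It follows that $\mathcal U_Q$ lies within distance $6\sqrt\eps$ of a translate of $F$. It therefore has an $\ell^{-8}$-net with at most $\ell^{18\delta M}$ points. We choose the net point nearest to $u$ and insert a zero in position $i$. The resulting vector $\bar u$ has $\|\bar u-u\|\le2\ell^{-8}$.

The set $W=\{j:|c_j\cdot\bar u|\ge1-\gamma/2\}$ depends only on $B$ and $\bar u$. At most $k$ columns have $|c_j\cdot(\bar u-u)|>\gamma/2$, since otherwise (R1), applied to $k+1$ of them, would give $(k+1)\gamma^2/4\le4M\ell^{-14}$. Hence $|J\setminus W|\le k$. By Lemma~\ref{lem:tilt} we also get $|W|\le\ell^{47}M$.

Finally we choose $Q\setminus J$, then $(J\setminus Q)\cap W$, and then $J\setminus W$. The numbers of possibilities are at most $\ell^{2\delta M}$, $\ell^{144\delta M}$ and $(eN/k)^k\le e^{2M/\ell}$. These choices determine $J$, and so
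\[
|\cJ_i|\le\ell^{167\delta M}e^{2M/\ell}\le e^{200\kappa M}=e^{c_1M/2}.\qquad\square
\]

\subsection{Proof of Proposition~\ref{prop:main}}

We have $\log(1/\eps)=1000(\log\ell)^2/\kappa$, so we may choose $C$ in (\ref{eq:main}) with $L\ge2\eps^{-100}$. If $M<\eps^{-100}$, the right side of (\ref{eq:main}) exceeds $1$. We may thus assume (\ref{eq:param}).

{\em Excluding structured errors.} For $0.9M\le|T|<M$, let $\Omega_{T,s}$ be the event of Lemma~\ref{lem:arith}, intersected with the event that $|\sum_{j\in T}s_jA_{ij}|\le|T|/5$ for every $i$. For other $T$ let it be empty. Under $P_{\theta,T,s}$, row $i$ has density
\[
\exp\Big(\theta_i\sum_{j\in T}s_jA_{ij}-|T|\log\cosh\theta_i\Big).
\]
If $|\theta_i|>1$, then $\log\cosh\theta_i\ge|\theta_i|/5$, and this density is at most $1$ on $\Omega_{T,s}$. So replacing all such $\theta_i$ by zero does not decrease the probability of $\Omega_{T,s}$. After the replacement all entries are moderate, and Lemma~\ref{lem:arith} applies. By Lemma~\ref{lem:union}, the probability that $A$ is regular and $\Omega_{T,s}$ occurs for an admissible $(T,s)$ is at most
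\begin{equation}\label{eq:struct}
\ell^{110M}M^{-M/8}\le e^{-M}.
\end{equation}
From now on, suppose that $A$ is stable, that this event does not occur, and that some solution $\hx\ne x^*$ has $\|\hx\|_0<M$. Let $u$ be dual optimal.

{\em Reduction to a vertex.} Consider the feasible vectors $x$ that are supported within the support of $\hx$ and have $x_j\hx_j\ge0$ for all $j$. They satisfy $\|x\|_1=u\cdot y$, so they are solutions and form a polytope. This polytope has a vertex other than $x^*$. We replace $\hx$ by that vertex. Its support $J$ then indexes linearly independent columns. By Proposition~\ref{prop:approx}(c), $J$ is admissible and $0.9M\le|J|<M$.

Let $v=(\hx-x^*)/\|\hx-x^*\|$ and $U=\{j\in J:|v_j|>4/\sqrt M\}$, so that $|U|\le M/16$. The vector $v-v_{J\setminus U}$ lies in $\R^U+\R x^*_{J^c}$. Proposition~\ref{prop:approx}(b) and (R1) give
\begin{equation}\label{eq:masscheck}
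\sqrt{\eps M}\,(1-\|v_{J\setminus U}\|)\le\|Av_{J\setminus U}\|\le\ell\sqrt M\,\|v_{J\setminus U}\|.
\end{equation}
Thus $\|v_{J\setminus U}\|\ge\eps\ge M^{-1/100}$, and $v\in V_J$. The condition on the rows in $\Omega_{J,\sgn\hx}$ holds by Lemma~\ref{lem:stab}. As this event does not occur, $\varpi(v)\le e^{-c_1M}$.

{\em Finding a redundant row.} Since $|J|<M$, there is $\omega\ne0$ with $\omega^\top A_J=0$. Let $R=\{i:|u_i|>\eps\}$, so that $|R|\le\eps^{-3}$ by (R3). Suppose that $\omega$ is supported in $R$. Then all columns in $J^R\cap J$, restricted to the rows $R$, lie in one hyperplane. Lemma~\ref{lem:stab} gives $|J^R\setminus J|\le5\delta M$, and this contradicts (S2).

So there is an $i$ with $\omega_i\ne0$ and $|u_i|\le\eps$. Then $J\in\cJ_i$. Row $i$ of $A_J$ is a combination of the other rows, so the columns in $J$ remain independent when it is deleted. Hence $\hx$ is the only vector supported on $J$ that satisfies the other $M-1$ measurements.

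{\em The last measurement.} Fix $i$ and condition on all rows except $a_i$. This determines $\cJ_i$. Keep those $J\in\cJ_i$ for which exactly one vector $x^{(J)}$ supported on $J$ satisfies the other measurements, and for which $\varpi(x^{(J)}-x^*)\le e^{-c_1M}$. We have shown that, for some $i$, the row $a_i$ is orthogonal to $x^{(J)}-x^*$ for one of the sets that were kept. By Lemma~\ref{lem:count}, this has probability at most $e^{-c_1M/2}$ for each $i$. Adding (\ref{eq:stable}) and (\ref{eq:struct}), the probability in (\ref{eq:main}) is at most
\[
e^{-\eps^{11}M}+e^{-M}+Me^{-c_1M/2}\le2e^{-M/L}.\qquad\square
\]

\section{Limits of the stopping rule}
\label{S:limits}

\subsection{Very Few Measurements}

The quantity $L$ in Proposition~\ref{prop:main} has to grow with $N/M$. In particular, the error probability is not of the order $N^22^{1-M}$ suggested by the heuristic in \cite{MSW}.

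\begin{proposition}\label{prop:lower}
Let $CM\le N\le e^M$, and let $x^*$ have $K=\lceil100M/\log(N/M)\rceil$ entries equal to $1$ and the rest equal to $0$. The probability in (\ref{eq:main}) is at least $\exp(-CM/\log(N/M))$. If in addition $M\le c\log N\log\log N$, it tends to $1$ as $N\to\infty$.
\end{proposition}

{\em Proof.} We first show that for $p\in[-1,1]^m$, any $u$, and uniform signs $b$,
\begin{equation}\label{eq:depth}
P(u\cdot b\ge u\cdot p)\ge ce^{-12\|p\|^2}.
\end{equation}
For each index with $|p_i|>1/4$ we require $u_ib_i=|u_i|$. This has probability at least $1/2\ge e^{-12p_i^2}$. On the remaining indices, consider $Z=\sum u_i(b_i-p_i)$. If the $b_i$ are given means $p_i$, then $EZ=0$ and $EZ^4\le3(EZ^2)^2$, so $Z\ge0$ with probability at least $c$. The density of this law has second moment $\prod(1+p_i^2)$ under the uniform law. The Cauchy--Schwarz inequality now gives (\ref{eq:depth}).

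Let $\mathcal E$ be the event that two rows equal $1$ on the whole support of $x^*$, and that the vector $p=(y_i/K)$ formed from the other $M-2$ rows has $\|p\|^2\le2M/K$. This event depends only on the columns in the support. On $\mathcal E$, every closed halfspace that contains $p$ has measure at least $c(M/N)^{1/4}$, by (\ref{eq:depth}).

With probability $1-e^{-cN}$, at least $N/10$ columns outside the support equal $1$ in the two special rows. Their other entries are independent uniform signs. By (\ref{eq:vc}) in the Appendix, with probability $1-e^{-M}$ they meet every halfspace of $\R^{M-2}$ of measure at least $C(M/N)\log(N/M)$. Then $p$ lies in their convex hull, and by Carath\'eodory's theorem it is a convex combination of $M-1$ of them. Multiplying the weights by $K$ gives a feasible $\hx\ne x^*$ with $\|\hx\|_0<M$ and $\|\hx\|_1=K$. Either special row shows that all feasible vectors have $\ell_1$ norm at least $K$. So $\hx$ is a solution.

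Since $E(y_i/K)^2=1/K$, Markov's inequality gives $P(\mathcal E)\ge4^{-K}/2$. This proves the first claim. In the second case $K\le\frac12\log_2M$, so two special rows exist with probability tending to one. Chebyshev's inequality then gives $P(\mathcal E)\to1$. $\square$

The second claim includes values of $M$ for which $N^22^{1-M}\to0$. In this example the wrong solution is tied with $x^*$. Every vertex solution has fewer than $M$ non-zero entries, since the two special rows agree on its support. So a simplex decoder stops, and it is right only if it happens to select $x^*$.

\subsection{Arbitrary Decoders}

The rule for continuous ensembles in \cite{MSW} allows any decoder that returns a feasible vector. With Bernoulli measurements, this generality requires a margin.

\begin{proposition}\label{prop:any}
Let $4M\le N\le M^{1.01}$.
\begin{itemize}
\item[(a)] For every $x^*$, with probability at least $1-Ce^{-cM}$, every feasible $x$ with $\|x\|_0\le M-C\log(N/M)$ equals $x^*$.
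\item[(b)] Let $x^*$ have $M$ entries equal to $1$ and the rest equal to $0$. With probability tending to one, some feasible $x$ has $\|x\|_0\le M-\lfloor\log_2(N/2M)\rfloor$. In particular, the sparsest feasible vector is wrong and passes the cardinality rule.
\end{itemize}
\end{proposition}

{\em Proof.} We may assume that $M$ is large, so that (\ref{eq:param}) holds.

(a) There are at most $(2eM^{0.01})^M$ pairs $U\subset T$ with $|T|=M-1$. For $|U|\le M/16$, $\theta=0$ and $\rho=M^{-1/50}$, the bound (\ref{eq:lower}) is at most $M^{-M/60}$. So we can apply (\ref{eq:lower}) and Lemma~\ref{lem:arith} to all these sets by an ordinary union bound. The computation (\ref{eq:masscheck}), with $\rho$ in place of $\sqrt\eps$, shows that every unit vector in $E_T\cap\ker A$ lies in $V_T$. Hence, with probability $1-Ce^{-cM}$, every non-zero $v\in E_T\cap\ker A$ with $|T|<M$ has $\varpi(v)\le e^{-c_1M}$.

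Suppose that a feasible $x\ne x^*$ has at most $M-d$ non-zero entries. Let $T$ be a minimal subset of its support with $E_T\cap\ker A\ne\{0\}$. By minimality this intersection is a line. As $\dim E_T\le M-d+1$, the line is determined by $T$ and some $M-d$ rows, and the other $d$ rows are orthogonal to it. The probability that this happens for a line with $\varpi\le e^{-c_1M}$ is at most $(eN/M)^MM^de^{-c_1Md}$. For $d=\lceil C\log(N/M)\rceil$ this is at most $e^{-M}$.

(b) Let $d=\lfloor\log_2(N/2M)\rfloor$. With probability tending to one, at least half of the integers $y_i$ have $|y_i|\le2\sqrt M$, and then some $d+1$ of them are equal. Choose such a set of rows using only $y$. The vectors that are constant on these rows form a subspace of dimension $M-d$, which contains $y$. Each column outside the support lies in this subspace independently with probability $2^{-d}$, and $(N-M)2^{-d}\ge3M/2$. So with probability tending to one there are $M-d$ such columns. They are uniform sign vectors in the $M-d$ free coordinates, and by Koml\'os' theorem they span the subspace with probability tending to one. $\square$

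Taking $x^*=0$ in (a) shows that, with high probability, every $M-C\log(N/M)$ columns are independent. For $N=O(M)$ this replaces the margin $\delta M$ of \cite{FSSZ} by a constant.

\section{Conclusion and discussion}

We have shown that basis pursuit with Bernoulli measurements can be stopped by counting the non-zero entries of its output, as in the Gaussian case. The reason is different in the two cases. Gaussian measurements admit no wrong feasible vector with fewer than $M$ non-zero entries. Bernoulli measurements can admit such vectors, and the brute-force decoder can be misled by them. Basis pursuit avoids them because its support responds too little to a single measurement to exploit an arithmetic accident.

The dependence on $N/M$ is not completely determined. Writing $\lambda=\log(eN/M)$, the best $L$ in (\ref{eq:main}) lies between $c\lambda$ and $\lambda^{C\log\lambda}$. Accordingly, we have not decided whether the rule is reliable for $M$ between $c\log N\log\log N$ and $(\log N)^{C\log\log N}$. We expect the lower bounds to be closer to the truth. Our constants are also far too large to give useful numbers at practical sizes.

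It remains open whether the rule is valid for greedy and reweighted decoders, and for very sparse or Fourier ensembles. For another decoder, the argument above suggests what to look for: a bound on the number of supports that one new measurement can produce.

\appendices
\section{Regularity of the measurement matrix}

We prove Lemma~\ref{lem:regular}. The matrix deviation inequality \cite{LMPV} states that for a set $\mathcal T$ of unit vectors with Gaussian width $w(\mathcal T)$,
\[
\sup_{q\in\mathcal T}\big|\,\|Aq\|-\sqrt m\,\big|\le C\big(w(\mathcal T)+t\big)
\]
with probability at least $1-2e^{-t^2}$.

For (R1), the unit sphere of $E_T$ has width at most $2\sqrt M$. We take $t=c\ell\sqrt M$ and sum over the at most $e^{CM\ell}$ sets $T$.

In (R2) we have $\|p\|\le8$ and $\|p\|_1\le3\sqrt k$. Such vectors lie in a constant multiple of the convex hull of the $k$-sparse unit vectors \cite{PV}. The width is therefore at most $C\sqrt{k\log(eN/k)}\le C\sqrt{M/\ell}$, and we take $t=c\sqrt M$.

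For (R3), since $N\ge2m$, the smallest singular value of $A^\top$ is at least $c\sqrt N$ with probability $1-e^{-cN}$ \cite{LPRT}. A dual feasible $u$ has $\|A^\top u\|\le\sqrt N$.

For (R4) we use the relative Vapnik--Chervonenkis inequalities \cite[Thm.~5.1]{BBL}. Let $\hat\mu$ be the empirical measure of $n>m$ independent points with law $\mu$ in $\R^m$. With probability at least $1-8(2en/(m+1))^{m+1}e^{-t/4}$, all halfspaces satisfy $\mu-\hat\mu\le\sqrt{t\mu/n}$ and $\hat\mu-\mu\le\sqrt{t\hat\mu/n}$. These imply
\begin{equation}\label{eq:vc}
\mu(\cH)\le2\hat\mu(\cH)+t/n,\qquad\hat\mu(\cH)\le2\mu(\cH)+t/n.
\end{equation}
We take $n=N$ and $t=M\ell^2$.

For (R5), if $\|w\|\le1$ then $Ee^{(a_i\cdot w)^2/4}\le\sqrt2$. So $\|Aw\|>2\sqrt M$ has probability at most $e^{-M}2^{M/2}$. The second condition fails with probability at most $(\sqrt2e\ell^4)^{M/\ell^4}e^{-M/(4\ell^3)}\le e^{-M/(5\ell^3)}$. Adding the failure probabilities proves the lemma. $\square$

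\end{document}
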